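# Quantifying information in hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankel and Kamenica call a measure of information valid if it is the ex post value of news in some decision problem. In any one problem with payoffs in $[0,1]$, a Bayesian expects at most one unit of information in total. We ask how much information can be found when such a problem is chosen after the news has arrived. Fix the number of states $n$ and let $\theta=\max\{1,2(n-1)/(n+1)\}$. For every $\varepsilon>0$, with probability tending to one as $h\to0$, no such problem finds more than $h^{-\theta-\varepsilon}$ non-overlapping episodes worth at least $h$ each. This upcrossing inequality holds uniformly over all finite sequences of signals, and $\theta$ cannot be lowered. It follows that the largest expected total that hindsight can find in $T$ signals is $T^{\gamma+o(1)}$, where $\gamma=\max\{0,\frac12-\frac1{n-1}\}$. Conditionally independent sampling attains both exponents.

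*JEL classification:* D80, D83
*Keywords:* value of information, belief movement, Bregman divergences, upcrossing inequalities

## 1 Introduction

A forecaster's beliefs have been recorded over a long run of news, and the record is now complete. How much information could one claim to find in it? Frankel and Kamenica (2019) supply the yardsticks. They call a measure of information *valid* if it is the ex post value of news in some decision problem, and they show that each valid measure is coupled with a measure of uncertainty that the news uses up on average. So if payoffs lie in $[0,1]$, expected total information is at most one, however many signals arrive.

That conclusion concerns one measure, fixed in advance. But the valid measures form an infinite-dimensional family, and the ex post perspective invites choosing among them afterwards. An analyst who suspects that beliefs moved too much may look for the measure under which they moved most. A seller may point to the customer for whom the news turned out to matter most. To assess such claims, we need to know what Bayes' rule implies for *all* valid measures at once, along a single realized path.

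We answer this question, up to subpolynomial factors, for every finite number of states $n$ and payoffs in $[0,1]$. Our main result counts episodes that each carry at least $h$ units of information, when both the measure and the episodes are picked in hindsight. As $h\to0$, there are with high probability at most $h^{-\theta-o(1)}$ of them, whatever the number of signals and their correlation. In consequence, the expected total that hindsight can find in $T$ signals is at most $T^{\gamma+o(1)}$. The exponents are

$$\theta=\max\Big\{1,\frac{2(n-1)}{n+1}\Big\},\qquad \gamma=1-\frac1\theta=\max\Big\{0,\frac12-\frac1{n-1}\Big\},$$

and neither can be lowered.

| $n$ | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\theta$ | 1 | 1 | 6/5 | 4/3 | 18/11 | 2 |
| $\gamma$ | 0 | 0 | 1/6 | 1/4 | 7/18 | 1/2 |

With two or three states, then, the bound implied by coupling survives a search over all measures almost intact. With four or more it does not, even for a Bayesian who samples conditionally independent signals. Yet for every fixed $n$ the gain from searching is polynomially smaller than the size of the belief movements alone would allow.

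The classical limits on the movement of a martingale are Doob's (1953) upcrossing inequality and the variation inequalities of Lépingle (1976), Mertens and Zamir (1977), and Pisier and Xu (1988). These control the distance that beliefs travel. Applied to our question, they give the exponents $2$ and $1/2$ in place of $\theta$ and $\gamma$. The closest result that is uniform over decision problems is the bound of Barlow and Yor (1981) on the largest local time of a continuous real martingale, which corresponds to two states. Bogdan et al. (2024) study cumulated Bregman divergences on the line for a fixed convex function. Augenblick and Rabin (2021) test Bayesian updating with a fixed measure of movement.

Uniformity over convex functions also appears in work on universal portfolios (Cuchiero et al. 2019) and on forecasting for unknown decision-makers (Kleinberg et al. 2023; Rivkin et al. 2026). Those papers study long-run growth or repeated outcomes, whereas we follow one belief about one state. The usual route to uniform martingale bounds is through covering numbers (see Rakhlin et al. 2015). Covering the convex functions to accuracy $h$ takes $\exp(\Theta(h^{-(n-1)/2}))$ of them (Bronshtein 1976), and $(n-1)/2$ exceeds $\theta$ once $n\ge4$. Our proof instead uses induction on both the scale $h$ and the number of states.

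## 2 Set-up

### 2.1 The informational environment

The state space is $\Omega=\{1,\dots,n\}$ with $n\ge2$. A belief $q$ gives probability $q^\omega$ to state $\omega$, and $\delta_\omega$ denotes certainty of $\omega$. A Bayesian with prior $q_0$ sees $T$ signals in turn. Each has finitely many realizations, and they may be correlated in any way. We call the resulting sequence of beliefs $(q_0,\dots,q_T)$ a *stream*. Streams are exactly the martingales in $\Delta(\Omega)$ with a deterministic start and finitely many paths (apply Kamenica and Gentzkow 2011 date by date).

**Example 1.** (Noisy sampling) The prior is uniform. Independently across dates given the state, each of $T$ signals names the true state with probability $T^{-1/2}$ and otherwise names a uniformly drawn state.

### 2.2 Decision problems

A decision problem has an action set $A$, a utility function $u:A\times\Omega\to[0,1]$, and an optimal action $a^*(q)$ at every belief. Its value of information is

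$$d(p,q)=\mathbb E_p[u(a^*(p),\omega)]-\mathbb E_p[u(a^*(q),\omega)]\in[0,1].$$

Let $\mathcal M$ be the set of all such $d$, for all action sets and all ways of breaking ties. Some normalization of payoffs is needed, since a multiple of a valid measure is valid. Section 4 considers a weaker one.

The cost of uncertainty is $H(q)=\sum_\omega q^\omega d(\delta_\omega,q)$. Frankel and Kamenica's coupling result gives, for each fixed $d\in\mathcal M$,

$$\mathbb E\sum_{t=1}^T d(q_t,q_{t-1})=H(q_0)-\mathbb E H(q_T)\le1 .$$

### 2.3 Information in hindsight

An *episode* is a pair of dates $t<t'$. It *carries* $d(q_{t'},q_t)$. Episodes, and time intervals generally, are *non-overlapping* if they share at most endpoints. For a realized stream, define:

- $N(h)$, the largest number, over all $d\in\mathcal M$, of non-overlapping episodes that each carry at least $h$;
- $J_\alpha$, the supremum of $\sum_i d(q_{t_i'},q_{t_i})^\alpha$ over all $d\in\mathcal M$ and all families of non-overlapping episodes;
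- $J=\sup_{d\in\mathcal M}\sum_t d(q_t,q_{t-1})$, so that $J\le J_1$.

In each case a single measure is used for the whole path. Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $n$ and other fixed parameters, but never on $h$, $T$, or the stream.

## 3 Main results

### 3.1 The number of informative episodes

**Theorem 1.** *For all $\varepsilon,K>0$ there is a $C$ such that, for every stream and every $h\in(0,1]$,*

$$\Pr\big(N(h)>h^{-\theta-\varepsilon}\big)\le Ch^K\qquad\text{and}\qquad \mathbb E N(h)\le Ch^{-\theta-\varepsilon}.$$

*Conversely, for every sufficiently small $h$, some stream has $N(h)\ge ch^{-\theta}$ with probability at least $1/2$.*

### 3.2 The total amount of information

**Theorem 2.** *Let $\alpha>0$. Then $\mathbb E J_\alpha$ is bounded over all streams of all lengths if and only if $\alpha>\theta$.*

**Theorem 3.** *For every $\varepsilon>0$ there is a $C$ such that $\mathbb E J\le\mathbb E J_1\le CT^{\gamma+\varepsilon}$ for every stream of length $T$. Under noisy sampling, $\mathbb E J\ge cT^\gamma$ for all large $T$.*

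The proofs are in Section 3.4. They do not give explicit constants, and they do not determine the subpolynomial factors in Theorems 1 and 3.

### 3.3 Discussion

To see where the exponents come from, let $k=n-1$. Under noisy sampling each signal moves the belief by about $T^{-1/2}$. In a smooth problem the optimal payoff vector moves by a similar amount, so each signal is worth about $1/T$. But a $k$-dimensional ball has room for $2T$ payoff vectors at mutual distance about $T^{-1/k}$. In hindsight, we can build a problem in which the decision-maker is indifferent between two of them at every belief she actually held. A typical signal is then worth $T^{-1/2-1/k}$, which beats $1/T$ exactly when $k\ge3$. The harder part of the argument is that no stream and no problem do polynomially better.

Theorem 1 gives a test of Bayesian updating that needs only one stream and is immune to a search over measures. Apply Markov's inequality at $h=2^{-j}$ and sum over $j$. For any $\varepsilon>0$ and any significance level, this yields a $C$ such that rejecting whenever $N(h)>Ch^{-\theta-\varepsilon}$ for some $h\le1$ has at most that level under every stream. The test can detect behavior that total quadratic movement does not reveal. A belief that alternates $T$ times between two points $T^{-1/2}$ apart has total quadratic movement one. Yet it has $N(cT^{-1/2})=T$, so it is rejected for large $T$ if $\theta+\varepsilon<2$.

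Theorem 3 also bears on payments for information. Frankel and Kamenica show that a seller paid by a fixed valid measure gains nothing from delay. Suppose instead that he knows the whole stream, may release the signals in order but in batches, and may choose his contract from $\mathcal M$. His best revenue is $J_1$, so the worst-case expected bill rises from at most one to $T^{\gamma+o(1)}$.

### 3.4 Proof of Theorems 1–3

We prove the upper bound for continuous martingales. Let $B$ be the closed unit ball of $\mathbb R^k$, and let $\mathcal V$ be the set of convex 1-Lipschitz functions on $B$. An *action* for $V\in\mathcal V$ is an affine function $\ell$ with $|\nabla\ell|\le1$ and $\ell\le V$ on $B$. Its *regret* is $V-\ell$. Mixtures of actions are actions, and at each point some action has zero regret.

Let $(X_t)_{t\in[0,1]}$ be a continuous martingale in $B$, and let $\kappa\in(0,1]$. A closed time interval $I$ is an *$(h,\kappa)$-swing* for $V$ if the regret $r$ of some action satisfies

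$$\min_{t\in I}r(X_t)\le h,\qquad \max_{t\in I}r(X_t)-\min_{t\in I}r(X_t)\ge\kappa h .$$

Let $N_V(h,\kappa)$ be the largest number of non-overlapping $(h,\kappa)$-swings. By compactness, the paths with $\sup_VN_V(h,\kappa)\ge j$ form a closed set, so this supremum is measurable.

An $(h,\kappa)$-swing is also an $(h',\kappa)$-swing for every $h'<h$. To see this, put weight $h'/h$ on its action and the remaining weight on an action with zero regret where the minimum is attained.

Write $Z\prec F$ if, for all $\varepsilon,K>0$, we have $\Pr(Z>h^{-\varepsilon}F)\le Ch^K$ uniformly in $h\in(0,1]$ and in $X$. It suffices to check this for small $h$. The relation is preserved by finite sums and products, and by maxima over $h^{-O(1)}$ variables that satisfy it uniformly. Call $\beta\ge0$ *admissible in dimension $k$* if

$$\sup_{V\in\mathcal V}N_V(h,\kappa)\prec h^{-\beta}\quad\text{for every }\kappa\in(0,1].$$

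**Proposition 1.** *For every $k\ge0$, the exponent $\max\{1,2k/(k+2)\}$ is admissible in dimension $k$.*

We start with three Lemmas about a single convex function. For smooth convex $f$, let $D_f(y,x)=f(y)-f(x)-\nabla f(x)\cdot(y-x)$. Put $\tau_0=0$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which $D_f(X_t,X_{\tau_j})=\eta$. These times cut $[0,1]$ into *$\eta$-stages*. Let $M_f(\eta)$ be the number of completed stages, which is finite by continuity.

**Lemma 1.** *Let $0<\eta\le\eta'$ and $z\ge1$. With probability at least $1-2e^{-z}$,*

$$M_f(\eta)\le10(\eta'/\eta)\big(M_f(\eta')+z\big).$$

*Proof.* By Itô's formula, $f(X)$ is a local martingale plus a continuous increasing process $\Gamma$ with $\Gamma_0=0$.

When $j$ of the $\eta$-stages have been completed, put $Y_t=\eta+D_f(X_t,X_{\tau_j})\in[\eta,2\eta]$. Within a stage, $dY-d\Gamma$ is a local martingale increment. Hence

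$$2^j\,\frac{Y_t}{\eta}\exp\Big(-\int_0^t\frac{d\Gamma}{Y}\Big)$$

is a positive local martingale, continuous across stages, that starts at one. Thus $\mathbb E[2^{M_f(\eta)}e^{-\Gamma_1/\eta}]\le1$.

For the $\eta'$-stages, put $Y_t=2\eta'-D_f(X_t,X_{\tau_j})$ and use $2^{-j}\frac{Y_t}{2\eta'}\exp(\int_0^td\Gamma/Y)$. This gives $\mathbb E[2^{-M_f(\eta')-1}e^{\Gamma_1/(2\eta')}]\le1$.

By Markov's inequality, outside probability $2e^{-z}$ we have both $M_f(\eta)\log2\le\Gamma_1/\eta+z$ and $\Gamma_1\le2\eta'(M_f(\eta')+1+z)$. Combining the two proves the claim. ∎

Take $f(x)=|x|^2$, $\eta=\rho^2\le1$ and $\eta'=5$, so that $M_f(\eta')=0$. Then $M_f(\rho^2)\prec\rho^{-2}$. An interval on which $X$ has diameter greater than $2\rho$ contains the end of a stage in its interior. Therefore

$$\text{the number of non-overlapping intervals with }\operatorname{diam}X(I)>2\rho\ \text{ is }\prec\rho^{-2}.\tag{1}$$

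Since regrets are 2-Lipschitz, (1) shows that $2$ is admissible in every dimension.

The next Lemma smooths $V$ by logit choice.

**Lemma 2.** *Let $k\ge1$, $V\in\mathcal V$ and $h,\kappa\in(0,1]$. There is a smooth convex $f$ with $|\nabla f|\le1$ and $0\le V-f\le Ch\log(2/h)$ on $B$, such that $N_V(h,\kappa)\le M_f(ch)$ on every path. Here $c\in(0,1)$ depends only on $k$ and $\kappa$.*

*Proof.* For $g\in B$, let $V^*(g)=\max_{x\in B}(g\cdot x-V(x))$. The highest action with gradient $g$ is $\ell_g(x)=g\cdot x-V^*(g)$. Its regret $r_g(x)$ lies in $[0,4]$, is convex in $g$, and vanishes at some $g=g_x$. Define

$$f(x)=h\log\Big(\frac1{\operatorname{vol}B}\int_Be^{\ell_g(x)/h}\,dg\Big),$$

and let $\pi_x$ be the distribution on $B$ with density proportional to $e^{-r_g(x)/h}$. Then $f$ is smooth and convex, $f\le V$, and $\nabla f(x)$ is the mean of $\pi_x$. Direct computation gives

$$D_f(y,x)=h\,\mathrm{KL}(\pi_x\|\pi_y).$$

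On $(1-h)g_x+hB$ we have $r_g(x)\le4h$, so $V-f\le4h+kh\log(1/h)$.

Consider a swing. Raising its action if necessary, we find $g_1\in B$ and points $x,y$ visited during the swing with $r_{g_1}(x)\le h$ and $\lambda(g_1)\ge\kappa$, where

$$\lambda(g)=\big(r_g(y)-r_g(x)\big)/h$$

is affine in $g$. We claim that the total variation distance between $\pi_x$ and $\pi_y$ is at least some $c_0=c_0(k,\kappa)>0$.

Let $G=\{g\in B:r_g(x)\le2h\}$, a convex body. Put $\mu=r_{g_y}(x)/h=-\lambda(g_y)\ge0$ and $g_2=(\mu g_1+g_y)/(1+\mu)$. Then $g_1,g_2\in G$, and

$$\lambda(g_1)-\lambda(g_2)\ge\frac{\kappa+\mu}{1+\mu}\ge\kappa .$$

By convexity, $\{g:r_g(x)\le2jh\}\subset g_x+j(G-g_x)$ for $j\ge1$. So

$$\int_Be^{-r_g(x)/h}dg\le\operatorname{vol}(G)\sum_{j\ge1}j^ke^{-2(j-1)},$$

and $\pi_x$ has density at least $c/\operatorname{vol}(G)$ on $G$.

Shrink $G$ by the factor $1/3$ toward a maximizer of $\lambda$ on $G$, and likewise toward a minimizer. Each of the two resulting sets has $\pi_x$-probability at least $c$, and their values of $\lambda$ are separated by at least $\kappa/3$. Since $\log(d\pi_y/d\pi_x)$ is a constant minus $\lambda$, it is either at most $-\kappa/6$ throughout the first set or at least $\kappa/6$ throughout the second. This proves the claim.

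If $x$ and $y$ are visited in the same $ch$-stage, Pinsker's inequality bounds the distance between $\pi_x$ and $\pi_y$ by $2\sqrt{c/2}$. For $c<c_0^2/2$, every swing must therefore contain the end of a stage in its interior. ∎

**Lemma 3.** *Fix $V\in\mathcal V$ and $\kappa$. If $h'\ge Ch\log(2/h)$ and $z\ge1$, then with probability at least $1-2e^{-z}$,*

$$N_V(h,\kappa)\le C(h'/h)\big(N_V(h',1/2)+z\big).$$

*The constants do not depend on $V$.*

*Proof.* Take $f$ from Lemma 2. The tangent plane to $f$ at the start of a completed $h'$-stage is an action for $V$. Its regret is at most $h'/2$ at the start and at least $h'$ at the end. So $M_f(h')\le N_V(h',1/2)$. Now apply Lemma 1 with $\eta=ch$ and $\eta'=h'$. ∎

We come to the main step. We cut the path into pieces at an intermediate level $s$. A piece on which the problem is effectively of lower dimension contains few swings, by induction. The other pieces are few in number, because they either move the belief far or can be detected by a problem with few actions. A similar division between full-dimensional and lower-dimensional behavior is used in harmonic analysis (Bourgain and Guth 2011).

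**Lemma 4.** *Let $k\ge1$. Suppose that $\beta\le2$ is admissible in dimension $k$, that $\beta'$ is admissible in dimension $k-1$, and that $\beta>\max\{1,\beta',2k/(k+2)\}$. Then some exponent smaller than $\beta$ is admissible in dimension $k$.*

*Proof.* The inequality $\beta>2k/(k+2)$ says that $k(1-\beta/2)<\beta$. So we can fix $a\in(0,1/3)$ with

$$k(1-\beta/2+3a/2)\le\beta-a.\tag{2}$$

Fix $\kappa$. For small $h$, define $s,\rho,R$ by

$$h=s^{1+a/2},\qquad \rho=s^{(\beta-a)/2},\qquad R=\rho s^{-a}.$$

Then $h\le s\le\rho\le R\le1$. Every estimate written with $\prec$ below holds simultaneously for all $V$. We may assume that $V(0)=0$.

*Step 1: Pieces.* Given $V$ and the path, cut $[0,1]$ into consecutive *pieces*, ending each at the first moment it becomes an $(s,1)$-swing. The last piece may fail to be a swing. By admissibility, the number of pieces is $\prec s^{-\beta}$.

On a piece, an action whose regret is somewhere at most $s$ has regret at most $2s$ throughout. Otherwise a slightly shorter initial part of the piece would be an $(s',1)$-swing for some $s'>s$, and hence an $(s,1)$-swing.

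For a piece $I$, let $\mathcal A_I$ be the compact convex set of actions whose regret is at most $2s$ throughout $I$, and let $G_I$ be the set of their gradients. By the previous paragraph, $V=\max_{\ell\in\mathcal A_I}\ell$ on $X(I)$, and $\mathcal A_I$ contains the action of every $(h,\kappa)$-swing inside $I$. Define the symmetric convex body

$$Q_I=\{x:\ |x|\le2,\ \ |(g-g')\cdot x|\le4s\ \text{ for all }g,g'\in G_I\}.$$

It contains $2sB$. It also contains $X_t-X_{t'}$ for all $t,t'\in I$, because two actions in $\mathcal A_I$ differ by at most $2s$ on $X(I)$.

Call a piece *long* if $\operatorname{diam}X(I)>\rho$, *round* if $Q_I\subset RB$, and *flat* if it is neither.

*Step 2: Each piece contains $\prec(s/h)^\beta$ non-overlapping $(h,\kappa)$-swings.* The pieces depend on $V$ and on the future of the path. We therefore rescale them using a list of martingales that is fixed in advance.

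John's (1948) theorem says that a convex body contains an ellipsoid whose dilation about its center by the factor $k$ contains the body. For a symmetric body the factor is $\sqrt k$, with the ellipsoid centered at the origin. So there is a matrix $L_0$ with $\frac1{4\sqrt k}B\subset L_0Q_I\subset\frac14B$. It has $\|L_0\|\le1/(8s)$ and $\|L_0^{-1}\|\le8\sqrt k$. Rounding its entries to multiples of a small constant gives $L$ with $|(L-L_0)x|\le\frac12|L_0x|$ for all $x$. Hence

$$\tfrac1{8\sqrt k}B\subset LQ_I\subset\tfrac12B,\tag{3}$$

and $L$ belongs to a deterministic list of at most $Cs^{-k^2}$ invertible matrices.

Let $\tau_0=0,\tau_1,\dots$ be the successive times at which $X$ has moved a further distance $s$. Their number is $\prec s^{-2}$, so we may discard the event that there are more than $s^{-3}$. For each $j\le s^{-3}$ and each $L$ in the list, let $Y^{j,L}$ equal zero until $\tau_j$ and $L(X_t-X_{\tau_j})$ afterwards, stopped on reaching the unit sphere. These are $h^{-O(1)}$ continuous martingales in $B$. Put

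$$C_1=32\sqrt k,\qquad h_1=\frac{h}{C_1s}=\frac{s^{a/2}}{C_1}.$$

By admissibility, the number of non-overlapping $(h_1,\kappa)$-swings is $\prec(s/h)^\beta$, simultaneously for all these martingales and all functions in $\mathcal V$.

Given a piece $I$, choose $L$ as in (3), let $\tau_j$ be the last of these times not after $\min I$, and write $Y=Y^{j,L}$. On $[\tau_j,\max I]$ we have $X_t-X_{\tau_j}\in\frac32Q_I$. So $|Y_t|\le3/4$ there, and $Y$ has not been stopped. Fix $\ell_0\in\mathcal A_I$ and define

$$\tilde\ell(y)=\frac{(\ell-\ell_0)(X_{\tau_j}+L^{-1}y)}{C_1s}\quad(\ell\in\mathcal A_I),\qquad \tilde V=\max_{\ell\in\mathcal A_I}\tilde\ell .$$

By (3) and the definition of $Q_I$, we have $|\nabla\tilde\ell|\le1$, so $\tilde V\in\mathcal V$. For $t\in I$,

$$(\tilde V-\tilde\ell)(Y_t)=\frac{(V-\ell)(X_t)}{C_1s}.$$

Every $(h,\kappa)$-swing inside $I$ is thus an $(h_1,\kappa)$-swing for $\tilde V$ along $Y$, as required.

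*Step 3: Each flat piece contains $\prec(s/h)^{\beta'}$ non-overlapping $(h,\kappa)$-swings.* For each $L$ in the list, fix a unit vector $e$ minimizing $|L^\top e|$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. Each $\Pi Y^{j,L}$ is a continuous martingale in a $(k-1)$-dimensional unit ball, so the bound with exponent $\beta'$ holds for all of them simultaneously.

If $I$ is flat, then $Q_I$ contains a vector longer than $R$. By (3), the smallest singular value of its matrix $L$ is at most $1/(2R)$. For $t\in I$,

$$|Y_t-\Pi Y_t|\le\frac{\rho+s}{2R}\le s^a .$$

Replacing $Y$ by $\Pi Y$ therefore changes regrets on $I$ by at most $2s^a$, which is less than $\kappa h_1/4$ for small $h$. Each $(h_1,\kappa)$-swing from Step 2 becomes a $(2h_1,\kappa/4)$-swing along $\Pi Y$ for the restriction of $\tilde V$ to $e^\perp$. This proves the claim.

*Step 4: The number of long or round pieces is $\prec s^{-\beta+b}$, where $b=a(1-1/\beta)>0$.* By (1), the number of long pieces is $\prec\rho^{-2}=s^{-\beta+a}$, which is small enough.

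Let $I$ be round. For every unit vector $e$, the vector $2Re$ has norm at most $2$ and lies outside $Q_I$. So $G_I$ has width at least $2s/R$ in every direction. By John's theorem it contains a ball of radius $s/(kR)$.

Take the cubic lattice of mesh $s/(100k^{3/2}R)$, which meets every ball of radius $s/(100kR)$. By (2), the number $m$ of lattice points in $B$ satisfies

$$m\le C(R/s)^k\le Cs^{-\beta+a}.$$

For each such point $g$, round $V^*(g)\in[0,2]$ up to a multiple $w_g$ of $s/50$, and put $W(x)=\max_g(g\cdot x-w_g)$. Then $W\in\mathcal V$ and $W\le V$. The function $W$ depends on $V$ but not on $I$, and it belongs to a deterministic list of at most $(C/s)^m$ functions.

Given $\ell\in\mathcal A_I$, the set $0.99\nabla\ell+0.01G_I$ contains a lattice point. So for some $\ell_1\in\mathcal A_I$, the action $0.99\ell+0.01\ell_1$ has a lattice gradient, and

$$\ell'=0.99\ell+0.01\ell_1-s/50$$

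is an action for $W$. On $X(I)$ we have $|\ell'-\ell|\le s/25$. Applying this to actions with zero regret gives $V-s/25\le W\le V$ on $X(I)$. Hence the regrets $W-\ell'$ and $V-\ell$ differ by at most $2s/25$ there. It follows that every round piece, except perhaps the last piece, is a $(2s,1/4)$-swing for $W$.

Apply Lemma 3 to every $W$ in the list, at the levels $2s$ and $S=s^{1-a/\beta}$, with

$$z=m\log(C/s)+s^{-1/2}\prec s^{-\beta+a}.$$

The total probability of failure is at most $2\exp(-s^{-1/2})$. Admissibility gives $N_W(S,1/2)\prec S^{-\beta}=s^{-\beta+a}$ for all $W$ at once. Therefore

$$\max_WN_W(2s,1/4)\prec(S/s)\,s^{-\beta+a}=s^{-\beta+b}.$$

*Step 5: Adding up.* In a family of non-overlapping $(h,\kappa)$-swings, those not contained in a piece number no more than the pieces. So Steps 1–4 give

$$\sup_VN_V(h,\kappa)\prec s^{-\beta}(s/h)^{\beta'}+s^{-\beta+b}(s/h)^\beta=h^{-\beta}\big(s^{a(\beta-\beta')/2}+s^b\big).$$

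Both terms in parentheses are positive powers of $h$, with exponents that do not depend on $\kappa$. ∎

*Proof of Proposition 1.* In dimension zero there are no swings. Let $k\ge1$ and assume the result for $k-1$. Let $\beta$ be the infimum of the admissible exponents that are at least $\max\{1,2k/(k+2)\}$. Then $\beta\le2$, and $\beta$ is itself admissible because the definition allows a factor $h^{-\varepsilon}$. If $\beta>\max\{1,2k/(k+2)\}$, Lemma 4 contradicts the choice of $\beta$. ∎

From now on $k=n-1$, so the exponent in Proposition 1 is $\theta$. Since $N_V(h,\kappa)$ is nonincreasing in $h$, we have $\Pr(\sup_VN_V(h,1)>v^{-\theta-\varepsilon})\le Cv^K$ for all $v\le h$. Integrating this tail gives

$$\mathbb E\sup_VN_V(h,1)\le Ch^{-\theta-\varepsilon}.\tag{4}$$

We now turn to the lower bounds. Identify $\Delta(\Omega)$ isometrically with a subset of $B$, placing the uniform belief at the origin. Given $V\in\mathcal V$, choose at each belief $q$ an action $\ell^q$ with zero regret, and let $D_V(p,q)=V(p)-\ell^q(p)$. Then

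$$D_V/6\in\mathcal M,\tag{5}$$

as we see by taking $A=\Delta(\Omega)$ and $u(q,\omega)=\frac12+\frac16(\ell^q(\delta_\omega)-V(0))$.

**Lemma 5.** *Let $x_1,\dots,x_m\in\mathbb R^k$, not necessarily distinct, and let $w_i>0$ satisfy $\sum_iw_i^k\le1$. There is a convex 1-Lipschitz function on $\mathbb R^k$ that has, at each $x_i$, two subgradients at distance at least $cw_i$.*

*Proof.* Put $w=\min_iw_i$ and $m_i=2\lceil(w_i/w)^k\rceil$, so that $\sum_im_i\le4w^{-k}$. Choose $\sum_im_i$ points of $B$ at mutual distances at least $cw$. Assign $m_i$ of them to each $x_i$, so as to maximize the sum of the inner products of the assigned pairs.

The set of assigned pairs is cyclically monotone, so it lies in the subdifferential of a convex function (Rockafellar 1970, Theorem 24.8). Take the maximum of the corresponding supporting planes. By comparing volumes, the $m_i\ge2$ points assigned to $x_i$ have diameter at least $cw\,m_i^{1/k}\ge cw_i$. ∎

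**Proposition 2.** *Under noisy sampling with $T$ large, with probability at least $1/2$ there is a $d\in\mathcal M$ under which at least $cT$ signals each carry at least $cT^{-1/\theta}$.*

*Proof.* Put $\lambda=n/(\sqrt T-1)$. A signal naming $j$ multiplies the odds on $j$ by $1+\lambda$, so it moves the belief $q$ by

$$\frac{\lambda q^j}{1+\lambda q^j}\,(\delta_j-q).$$

Condition on the state. By Kolmogorov's maximal inequality, with probability at least $3/4$ the number of signals naming each $j$ stays within $C\sqrt T$ of $t/n$ at all dates $t$. In that event $q_t^\omega\ge c$ for all $t$ and $\omega$. Divide the dates into runs of length $n$. With probability tending to one, the number $m$ of runs that name $1,2,\dots,n$ in order is at least $cT$.

Suppose both events occur. In such a run, starting at belief $x$, the $j$th step is $\Delta_j=\lambda x^j(\delta_j-x)+O(\lambda^2)$. A unit vector $e$ parallel to the simplex has $\sum_j(e\cdot(\delta_j-x))^2\ge1$. So with $\rho=T^{-1/2}$, the run stays within $C\rho$ of $x$, and

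$$\sum_j(e\cdot\Delta_j)^2\ge c\rho^2\quad\text{for every unit vector }e\in\mathbb R^k.\tag{6}$$

If $k=1$, then $V(x)=|x|^2/2$ and (5) finish the proof.

If $k\ge2$, apply Lemma 5 to the starting beliefs of these runs, with all $w_i=w=m^{-1/k}$. Call the resulting function $V$, and put $V_\sigma(x)=\mathbb EV(x+\sigma\xi)$ with $\xi$ standard Gaussian. Fix a starting belief $x$, with its two subgradients $g,g'$. Then

$$V_\rho(x)-V(x)\ge\tfrac\rho2\,\mathbb E|(g-g')\cdot\xi|\ge c\rho w .$$

The function $\sigma\mapsto V_\sigma(x)$ is convex, with derivative $\sigma\operatorname{tr}\nabla^2V_\sigma(x)$. Hence $\operatorname{tr}\nabla^2V_\rho(x)\ge cw/\rho$.

For $|y-x|\le C\rho$, the density of $y+2\rho\xi$ is everywhere at least $c$ times that of $x+\rho\xi$. The distributional Hessian of $V$ is positive semidefinite, so $\nabla^2V_{2\rho}(y)\succeq c\nabla^2V_\rho(x)$. By Taylor's formula and (6), the sum of $D_{V_{2\rho}}$ over the steps of the run is at least

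$$c\sum_j\Delta_j^\top\nabla^2V_\rho(x)\Delta_j\ge c\rho w\ge cT^{-1/2-1/k}=cT^{-1/\theta}.$$

One of the $n$ steps contributes at least a share $1/n$ of this. Apply (5) to $V_{2\rho}$. ∎

The next proof adapts the covering argument used to show that Brownian motion has infinite quadratic variation over arbitrary partitions (see Taylor 1972).

**Proposition 3.** *$\mathbb EJ_\theta$ is unbounded over streams.*

*Proof.* Fix $\Lambda>0$, and let $Z$ be a $k$-dimensional Brownian motion on $[0,1]$. Call a dyadic interval $I$ *wide* if the interior of the convex hull of $Z(I)$ contains the closed ball of radius $\Lambda|I|^{1/2}$ about $Z_{\min I}$. This has the same positive probability for every $I$.

For non-dyadic $t$, the event that infinitely many dyadic intervals containing $t$ are wide has positive probability, by Fatou's lemma. It has probability one by Blumenthal's zero–one law, applied to $(Z_{t+v}-Z_t,\,Z_{t-v}-Z_t)_{v\ge0}$. By Fubini's theorem, wide intervals almost surely cover almost all of $[0,1]$. So for some $j$, with probability at least $0.9$ there are non-overlapping wide intervals of length at least $2^{-j}$ and total length at least $1/2$.

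This is an open set of paths. By Donsker's theorem it has probability at least $0.8$ for the linearly interpolated walk with independent steps $\pm T^{-1/2}$ in each coordinate, when $T$ is a large power of two. Multiply the walk by a small constant that does not depend on $\Lambda$, and stop it on leaving a fixed ball about the origin in the interior of the simplex. The result is a stream. By Doob's inequality it is stopped with probability at most $0.1$.

Thus, with probability at least $1/2$, the stream has non-overlapping intervals $I_i$ whose beliefs have a convex hull containing a ball of radius $\rho_i$ about the initial belief $x_i$, where

$$\sigma:=\sum_i\rho_i^2\ge c\Lambda^2 .$$

If $k=1$, the quadratic measure gives $J_\theta\ge c\sigma$.

If $k\ge2$, apply Lemma 5 with $w_i=(\rho_i^2/\sigma)^{1/k}$. Whichever subgradient $g$ is selected at $x_i$, there is another, $g'$, with $|g'-g|\ge cw_i$. Some belief $y$ held during $I_i$ then satisfies

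$$D_V(y,x_i)\ge(g'-g)\cdot(y-x_i)\ge cw_i\rho_i .$$

By (5), $J_\theta\ge c\sum_i(w_i\rho_i)^{2k/(k+2)}=c\,\sigma^{k/(k+2)}$. Now let $\Lambda\to\infty$. ∎

It remains to pass from continuous martingales to streams.

*Proof of Theorem 1.* Take a Brownian motion on $[0,1]$. Use its increment over $[(t-1)/T,t/T]$ to draw $q_t$ from its conditional distribution given $q_0,\dots,q_{t-1}$. Let $X_v$ be the conditional expectation of $q_T$ given the Brownian path up to time $v$. This is a continuous martingale in $\Delta(\Omega)$ with $X_{t/T}=q_t$.

Given $d\in\mathcal M$, extend each payoff $q\mapsto\mathbb E_q[u(a,\omega)]/\sqrt n$ affinely to $B$, and let $V\in\mathcal V$ be their supremum. The action $a^*(q_t)$ has regret zero at $q_t$ and regret $d(q_{t'},q_t)/\sqrt n$ at $q_{t'}$. So every episode carrying at least $h$ is an $(h/\sqrt n,1)$-swing for $V$. The upper bounds now follow from Proposition 1 and (4). The converse is Proposition 2 with $T=\lfloor(c/h)^\theta\rfloor$. ∎

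*Proof of Theorem 2.* Since $d\le1$, we have $J_\alpha\le\sum_{j\ge1}2^{-(j-1)\alpha}N(2^{-j})$. By Theorem 1, this has bounded expectation if $\alpha>\theta$. If $\alpha\le\theta$, then $J_\alpha\ge J_\theta$, and Proposition 3 applies. ∎

*Proof of Theorem 3.* There are at most $T$ non-overlapping episodes. For $\alpha>\theta$, Hölder's and Jensen's inequalities give $\mathbb EJ_1\le T^{1-1/\alpha}(\mathbb EJ_\alpha)^{1/\alpha}$. Take $\alpha$ close to $\theta$ and use Theorem 2. The lower bound follows from Proposition 2. ∎

## 4 Unbounded payoffs

Frankel and Kamenica allow payoffs in $\mathbb R\cup\{-\infty\}$, provided some action has finite payoffs in every state. This is needed to make Kullback–Leibler divergence valid. For this larger class, the natural normalization bounds the cost of uncertainty. Define $\bar N(h)$ like $N(h)$, but let $d$ range over all valid measures with $H\le1$ everywhere. This class contains $\mathcal M$, and it contains Kullback–Leibler divergence divided by $\log n$.

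**Proposition 4.** *Let $\eta\in(0,1/2]$, and suppose that $q_t^\omega\ge\eta$ for every state $\omega$ and every date $t<T$. Then for every $\varepsilon>0$ and $h\in(0,1]$,*

$$\mathbb E\bar N(h)\le C\log(1/\eta)\,h^{-\theta-\varepsilon},$$

*where $C$ depends only on $n$ and $\varepsilon$.*

The last signal may reveal the state. So the exponent $\theta$ is unchanged in the larger class, and the bound deteriorates only logarithmically as earlier beliefs approach the boundary. The proof is in the Appendix.

## 5 Appendix

*Proof of Proposition 4.* At most one episode in a non-overlapping family ends at date $T$, and we set it aside. Embed $(q_0,\dots,q_{T-1})$ in a continuous martingale $X$ as in the proof of Theorem 1. All coordinates of $X$ are at least $\eta$.

Consider the $\frac16$-stages of $f(q)=-\sum_\omega\log q^\omega$. By optional stopping, the expected number of completed stages is at most $6\,\mathbb E[f(X_1)-f(X_0)]\le6n\log(1/\eta)$. This also bounds the expected number of episodes not contained in a stage.

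Take a stage that starts at $x$. We have $D_f(q,x)=\sum_\omega\phi(q^\omega/x^\omega)$ with $\phi(z)=z-1-\log z\ge0$. So every belief $q$ in the stage has $q^\omega/x^\omega\in[1/2,2]$. In the coordinates

$$y^\omega=\frac{q^\omega/x^\omega-1}{\sqrt n},$$

the stage is a continuous martingale in the unit ball of the $k$-dimensional space $\{y:x\cdot y=0\}$, which is known when the stage begins.

Given a decision problem with $H\le1$, subtract state-dependent constants so that $\max_au(a,\omega)=0$. Then $-\sum_\omega q^\omega u(a^*(q),\omega)=H(q)\le1$. An action chosen at a belief in the stage therefore has $-2/x^\omega\le u(a,\omega)\le0$, and its expected payoff is $2n$-Lipschitz in $y$. Divide these payoffs by $2n$, and let $V$ be their maximum over the actions chosen at dates in the stage. Each episode in the stage that carries at least $h$ is an $(h/(2n),1)$-swing for $V$.

By (4), conditional on the stage beginning, the largest number of non-overlapping such episodes has expectation at most $Ch^{-\theta-\varepsilon}$. Summing over stages proves the result. ∎

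## References

Augenblick, N., and M. Rabin (2021). Belief movement, uncertainty reduction, and rational updating. *Quarterly Journal of Economics* 136.

Barlow, M. T., and M. Yor (1981). (Semi-)martingale inequalities and local times. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 55.

Bogdan, K., D. Kutek, and K. Pietruska-Pałuba (2024). Bregman variation of semimartingales. arXiv:2412.18345.

Bourgain, J., and L. Guth (2011). Bounds on oscillatory integral operators based on multilinear estimates. *Geometric and Functional Analysis* 21.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal* 17.

Cuchiero, C., W. Schachermayer, and T.-K. L. Wong (2019). Cover's universal portfolio, stochastic portfolio theory, and the numéraire portfolio. *Mathematical Finance* 29.

Doob, J. L. (1953). *Stochastic Processes*. Wiley.

Frankel, A., and E. Kamenica (2019). Quantifying information and uncertainty. *American Economic Review* 109.

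John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*. Interscience.

Kamenica, E., and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101.

Kleinberg, R., R. Paes Leme, J. Schneider, and Y. Teng (2023). U-calibration: Forecasting for an unknown agent. *Conference on Learning Theory*.

Lépingle, D. (1976). La variation d'ordre $p$ des semi-martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 36.

Mertens, J.-F., and S. Zamir (1977). The maximal variation of a bounded martingale. *Israel Journal of Mathematics* 27.

Pisier, G., and Q. Xu (1988). The strong $p$-variation of martingales and orthogonal series. *Probability Theory and Related Fields* 77.

Rakhlin, A., K. Sridharan, and A. Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields* 161.

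Rivkin, J., R. N. Deo-Campo Vuong, R. Kleinberg, C. Onyeze, E. Sinanaj, and É. Tardos (2026). Improved multi-dimensional forecasting for swap regret. arXiv:2606.29533.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Taylor, S. J. (1972). Exact asymptotic estimates of Brownian path variation. *Duke Mathematical Journal* 39.
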